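# Learning to Incentivize Takes Insincere Advice: Optimal Trade-offs for Leader-Follower Games with Policy Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a leader-follower game with policy recommendation, a recommendation is incentive compatible (IC) exactly when it is the follower's quantal response. The existing algorithm therefore issues only *sincere* recommendations, meaning quantal responses of some candidate model, and its guarantees carry exponential constants. We show that sincerity and efficiency conflict, and we determine the trade-off. With $T^\kappa$ insincere recommendations in $T$ episodes, regret $T^\gamma$ with polynomial constants is achievable if and only if $\gamma\ge\max\{1-\kappa,1/2\}$.

The upper bound holds in $d$-dimensional linear Markov games of horizon $H$. It allows unknown transitions, a farsighted follower, continuous follower actions, and unknown behavioral parameters. With about $\sqrt T$ insincere recommendations, absolute regret and IC violation are both $\widetilde{\mathcal O}(dH^6(1+\eta+\tau\eta)\sqrt T)$, where $\eta$ and $\tau$ bound the follower's rationality and his sensitivity to advice. Without insincere recommendations, regret can stay linear for exponentially many episodes. The main tool is to choose a recommendation whose *predicted response*, under the leader's posterior, equals a target of her choosing.

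## 1 Introduction

Anonymous (2026) introduced leader-follower games (LFG) with policy recommendation (PR). The leader commits to a policy $\pi$ and recommends a policy $y$. The follower maximizes his entropy-regularized reward, with inverse temperature $\eta$, minus a penalty $\tau\,\mathrm{KL}(\cdot\|y)$. The leader sees his actions but never his rewards. She wants to learn the best pair $(\pi,y)$ that he obeys, which is the quantal Stackelberg equilibrium (QSE).

Their algorithm, PROM, has $\widetilde{\mathcal O}(d^2\sqrt T)$ absolute regret in one-step games with a finite follower action space $\mathcal B$ and known $(\eta,\tau)$. The hidden constant is at least $3^{\tau\eta}e^{\eta}|\mathcal B|$. They leave open Markov games, farsighted followers and unknown $(\eta,\tau)$, and conjecture that the guarantee may fail for continuous $\mathcal B$.

A more basic question also remains. At equilibrium, the recommendation only repeats what the follower would have done unadvised. What does the leader gain from it, and can she learn to incentivize in polynomially many episodes?

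We show that recommendations make learning exponentially faster, provided that some of them are policies that no candidate follower would choose. We call these *probes*. A follower reveals little about an action that he almost never takes, and a sincere leader may be unable to make him take it. A probe can offset his preferences until he is undecided, and then his choice is informative.

**Challenges** (1) *Unknown offset*: the offset that makes the follower undecided depends on the unknown rewards. If it is too weak or too strong, the observation carries exponentially little information. (2) *Non-identifiability*: a farsighted follower reveals his reward only up to a potential, which changes with $(\pi,y)$. (3) *Few probes*: probes violate IC, so only about $\sqrt T$ are affordable. These give accuracy $T^{-1/4}$, which is too coarse for explore-then-commit. We show that probes need only control a second-order error, while sincere episodes control the first-order error.

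**Contributions** (1) *Polynomial guarantees*: with $K$ probes, our algorithm has absolute regret and IC violation of order $K+T/K$, with polynomial constants (Theorem 6.1). This covers all four open settings above at once. (2) *Uniform learning*: the probes determine the quantal response to every commitment at rate $1/K$ in KL divergence (Theorem 6.2). (3) *Necessity of probes*: every leader with $K$ probes has regret $\Omega(T/K)$ until $T$ is exponential in $H$ (Theorem 6.3). (4) *Optimality*: for fixed $H$ and $\tau>0$, our bound is optimal in $d$, $T$ and $\eta$ up to logarithms (Theorem 6.4).

## 2 Related Work

The closest work is Anonymous (2026), whose model is our case $H=1$. Without recommendations, Chen et al. (2023) learn the QSE against myopic and farsighted followers, with terms exponential in $\eta$. Bergerault et al. (2026) use experimental design in normal-form games, after a warm-up exponential in $\eta$.

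For myopic followers, Zhang (2026) obtains the optimal leading term $\widetilde{\mathcal O}(dH^{3/2}\sqrt T)$ with no prior bound on $\eta$. The additive term there is a polynomial whose degree depends on $|\mathcal B|$, and that paper proves that a fixed degree is impossible. With recommendations we obtain a fixed degree and no dependence on $\mathcal B$, although our power of $H$ is larger. The hidden-region idea in our lower bound appears in Dong et al. (2019), Peng et al. (2019) and Zhao et al. (2023).

The term $\tau\log y$ acts on the follower like a payment. Learning preferences through prices or payments is studied by Roth et al. (2016) and Scheid et al. (2024). Zhang et al. (2025) in particular learn utilities by paying agents until they are indifferent. Alanqary et al. (2026) learn obedient recommendations without optimizing a leader's reward. Bernasconi et al. (2022) show that persuasiveness must be relaxed when a sender learns an unknown prior.

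Our steering step uses matrix scaling (Sinkhorn, 1967), known in econometrics as share inversion (Berry, 1994). We apply it to the leader's posterior in place of a population of consumers. We also use potential shaping (Ng et al., 1999), standard Hellinger bounds for likelihood methods (see Foster et al., 2021), and the counting argument of Russo & Van Roy (2013). Our last stage is the optimistic planning of PROM.

## 3 Preliminaries and Problem Formulation

### 3.1 Leader-follower Markov games

A game has horizon $H$, a finite state space $\mathcal S$, a fixed initial state, and a finite leader action space $\mathcal A$. The follower's action space is a probability space $(\mathcal B,m)$ containing a set $B_0$ with $m(B_0)\in[1/3,2/3]$. This includes uniform finite spaces with at least two actions and all nonatomic spaces.

At step $h$ the transition kernel is $P_h(\cdot|s,a,b)$. The leader's and follower's mean rewards are $u_h(s,a,b)$ and $r_h(s,a,b)$, both in $[0,1]$.

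The leader chooses $\pi$ from a given set $\Pi$ of policies $\pi_h(\cdot|s)\in\Delta(\mathcal A)$. Follower policies $q_h(b|s)$, including recommendations, are densities with respect to $m$ with bounded logarithm. The two actions are drawn independently given the state. The leader observes states, actions and her own rewards. We take her rewards to be conditionally independent Bernoulli variables, which she can simulate if she sees $u_h$ itself.

**Definition 3.1** (Linear class). A model is $M=(P,r,u,\eta,\tau)$. A class $\mathcal M$ is linear of dimension $d\ge1$ if its triples $(P,r,u)$ lie in a $d$-dimensional affine space, and its parameters satisfy $0<\eta_-\le\eta\le\eta_+$ and $0<\tau_-\le\tau\le\tau_+$.

The leader knows $\mathcal M$ but not the true model $M^*\in\mathcal M$. Examples are tabular games, linear mixture games, and the linear LFG of Anonymous (2026). We write
$$\Lambda=1+\eta_++\tau_+\eta_+ .$$
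The notation $\widetilde{\mathcal O}$ hides polylogarithmic factors in $d,H,T,\eta_+,\tau_+,1/\eta_-,1/\tau_-$ and $1/\delta$, where $\delta$ is the failure probability.

### 3.2 Response models

Given $(\pi,y)$, the follower plays the policy $\nu_M^{\pi,y}$ that maximizes, from every state and step,
$$\mathbb E_M^{\pi,q}\sum_h\Big[r_h-\eta^{-1}\mathrm{KL}\big(q_h(\cdot|s_h)\|m\big)-\tau\,\mathrm{KL}\big(q_h(\cdot|s_h)\|y_h(\cdot|s_h)\big)\Big].\tag{1}$$
Dropping the last term gives the quantal response $\mu_M^\pi$. Put
$$\varepsilon=(\tau+\eta^{-1})^{-1},\qquad\lambda=\tau\varepsilon,\qquad\alpha=1-\lambda=\varepsilon/\eta\ge1/\Lambda .$$

A superscript $\pi$ on a reward or kernel averages over $a\sim\pi_h(\cdot|s)$. For functions $v_h(s)$ with $v_{H+1}=0$, define the shaping term
$$(\partial_Mv)_h(s,b)=(P^\pi_{M,h}v_{h+1})(s,b)-v_h(s).$$
Under $P_M$, its expected sum is $-v_1(s_1)$ for every follower policy.

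For every bounded $f$, exactly one $v$ makes $\exp(f+\partial_Mv)$ a policy. It is found by normalizing backward in $h$. The soft Bellman equations then read
$$\log\nu_M^{\pi,y}=\varepsilon r^\pi+\lambda\log y+\partial_Mv_M,\tag{2}$$
$$\log\mu_M^\pi=\eta r^\pi+\partial_Mw_M.\tag{3}$$
Here $v_M/\varepsilon$ is the optimal value of (1). We also have $0\le w_M\le\eta H$ and $|\log\mu_M^\pi|\le\eta H$.

## 4 Incentive Compatibility, Sincerity and Regret

### 4.1 Incentive compatibility and sincerity

A pair $(\pi,y)$ is IC if $\nu^{\pi,y}=y$. The fixed-point property of Anonymous (2026) extends to our setting.

**Proposition 4.1.** *$\nu_M^{\pi,y}=y$ if and only if $y=\mu_M^\pi$.*

Indeed, setting $\nu=y$ in (2) and dividing by $\alpha$ gives (3), and these steps reverse.

**Definition 4.2** (Sincerity). A recommendation is *sincere* if it lies in $\mathcal Y_{\rm QR}=\{\mu_M^\pi:M\in\mathcal M,\pi\in\Pi\}$. Otherwise it is a *probe*.

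A probe is thus a recommendation that the leader knows is not IC.

### 4.2 Absolute regret and equilibrium regret

Let $J_M(\pi,q)$ be the leader's expected return. Omitted model subscripts, and the subscript $*$, refer to $M^*$. Let $J^*=\sup_\pi J(\pi,\mu^\pi)$. With $\nu=\nu^{\pi,y}$, define
$$\mathrm{SubOpt}=J^*-J(\pi,\nu),\qquad\mathrm{ICV}=\mathbb E^{\pi,\nu}\sum_h\mathrm{TV}\big(y_h(\cdot|s_h),\nu_h(\cdot|s_h)\big).$$
Summing $\mathrm{SubOpt}$, $|\mathrm{SubOpt}|$ and $\mathrm{ICV}$ over episodes gives $\mathrm{Reg}$, $\mathrm{Reg}^{\rm abs}$ and $\mathrm{Reg}^{\rm ICV}$.

Once probes are allowed, small $\mathrm{Reg}$ and $\mathrm{Reg}^{\rm ICV}$ no longer imply small $\mathrm{Reg}^{\rm abs}$. Take $H=1$, $\mathcal B=\{0,1\}$, $r\equiv0$ and $u=b$. As $y$ concentrates on action $1$, we have $\mathrm{ICV}\to0$ and $\mathrm{SubOpt}\to-1/2$. We therefore control two further quantities:
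$$\mathrm{Gap}=J^*-J(\pi,\mu^\pi),\qquad\mathrm{Dist}=\mathbb E^{\pi,\nu}\sum_h\mathrm{TV}\big(\mu^\pi_h(\cdot|s_h),\nu_h(\cdot|s_h)\big).$$
The first judges the commitment against an unadvised follower. The second measures how far the advice distorts his behavior. The **equilibrium regret** is
$$\mathrm{Reg}^{\rm eq}(T)=\sum_{t\le T}\big[\mathrm{Gap}_t+H\,\mathrm{ICV}_t+H\,\mathrm{Dist}_t\big].$$
Each summand is at most $3H^2$. The performance difference lemma gives $|J(\pi,\nu)-J(\pi,\mu^\pi)|\le H\,\mathrm{Dist}$, so
$$\mathrm{Reg}^{\rm abs}+\mathrm{Reg}^{\rm ICV}\le\mathrm{Reg}^{\rm eq}.$$

## 5 Methodology

The algorithm uses a finite net $\mathcal N\subset\mathcal M$ with $\log|\mathcal N|=\widetilde{\mathcal O}(d)$, specified in Appendix A.2. Given a probe budget $K$, set
$$N=\lfloor K/3\rfloor,\qquad\beta=\log(12H|\mathcal N|/\delta),\qquad\zeta=30\sqrt{\beta/N}.$$

### 5.1 Steering the predicted response

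Fix a state and a target density $p$. If the recommendation there is $y\propto pe^z$, then by (2) model $M$ responds with
$$\nu_M\propto p\,e^{\lambda_Mz+g_M},\qquad g_M=\varepsilon_Mr_{M,h}^\pi+P_{M,h}^\pi v_{M,h+1}-\alpha_M\log p.\tag{4}$$
In general, no single $z$ makes every model play $p$. The next lemma makes them play it on average. We write $\operatorname{osc}=\sup-\inf$.

**Lemma 5.1** (Steering). *Let $\omega$ be a distribution on finitely many models with $\lambda_M\ge\underline\lambda>0$ and $\operatorname{osc}g_M\le R$. For every $\xi\in(0,1)$ there is a simple function $z$ such that*
$$\mathrm{TV}\Big(\sum_M\omega_M\nu_M,\;p\Big)\le2\xi,\qquad y\le p/\xi,\qquad\operatorname{osc}z\le R/\underline\lambda .$$

A Bayesian mixture predicts the true response with cumulative error $O(\beta)$. So when $\omega$ is the posterior, the true follower plays the targets with cumulative error $O(\beta)$, however strong his preferences are.

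### 5.2 Estimation

**Calibration** Fix any commitment. Let $y^c$ be proportional to $\exp(c\mathbf 1_{B_0})$ at step 1 and equal to $1$ afterwards. Under $M$, the event $b_1\in B_0$ has probability $\sigma(\lambda_Mc+k_M)$. Here $\sigma$ is the logistic function, and $k_M$ does not depend on $c$ and satisfies $|k_M|\le\eta_+H+1$.

For each sign $\pm$, run $N$ episodes starting from the uniform prior on $\mathcal N$. In each episode, choose $c$ so that the posterior predictive probability of the event is $\sigma(\pm1)$. Then update on whether the event occurred. Let $c^\pm$ be a median of the values used, and retain
$$\mathcal N_0=\big\{M\in\mathcal N:\ |\lambda_M(c^+-c^-)/2-1|\le\zeta\big\}.$$

**Confidence sets** Each later episode supplies $3H$ observations, which we call *channels*. They are the follower's action, the leader's reward and the next state at each step. Each channel has its own cumulative conditional log-likelihood. We permanently discard a model once, in some channel, it falls more than $2\beta$ below the best model of $\mathcal N_0$. Let $\mathcal C_t\subseteq\mathcal N_0$ be the set of models remaining before episode $t$.

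### 5.3 Choice of targets

Write $\mathrm{KL}_M(q\|q')=\mathbb E_M^{\pi,q}\sum_h\log(q_h/q'_h)$ for the divergence between trajectory laws. For $\mu=\mu_M^\pi$ and $\mu'=\mu_{M'}^\pi$, define the *disagreement*
$$\mathcal D(\pi,M,M')=\mathrm{KL}_{M'}(\mu\|\mu')+\mathrm{KL}_{M'}(\mu'\|\mu).$$
Let $\rho_h,\rho'_h$ be the state distributions of $\mu,\mu'$ under $(\pi,P_{M'})$. The target is
$$p_h(b|s)=\frac{\rho_h(s)\mu_h(b|s)+\rho'_h(s)\mu'_h(b|s)}{\rho_h(s)+\rho'_h(s)},\tag{5}$$
with $p=\mu$ at unreachable states. By induction on $h$, the law of $(s_h,b_h)$ under $(\pi,p,P_{M'})$ is the average of its laws under $\mu$ and $\mu'$. Thus the target leaves the follower undecided between the two competing predictions.

---

**Algorithm 1** Calibrate, Steer and Plan

1. **Calibration** ($2N$ episodes). Compute $\mathcal N_0$.
2. **Steering** ($N$ episodes). Keep one posterior $\omega_h$ on $\mathcal N_0$ for each step $h$, initially uniform. In episode $t$:
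   - Choose $\pi_t\in\Pi$ and $M_t,M'_t\in\mathcal C_t$ maximizing $\mathcal D$ to within $1/T$. Form $p_t$ by (5).
   - For $h=H,\dots,1$ and each state, obtain $y_{t,h}$ from Lemma 5.1 with $\omega_h$ and $\xi=1/T$.
   - Play $(\pi_t,y_t)$. Update each $\omega_h$ with the likelihood $\nu_{M,h}^{\pi_t,y_t}(b_h|s_h)$.
3. **Planning** (remaining episodes). Choose $\pi_t\in\Pi$ and $M_t\in\mathcal C_t$ maximizing $J_M(\pi,\mu_M^\pi)$ to within $1/T$. Commit to $\pi_t$ and recommend $y_t=\mu_{M_t}^{\pi_t}$.

If no model remains, play a fixed sincere pair.

---

## 6 Main Results

### 6.1 Regret analysis for Algorithm 1

**Theorem 6.1** (Regret with $K$ probes). *For every linear class and $3\le K\le T$, there is an algorithm with at most $K$ probes such that, with probability at least $1-\delta$,*
$$\mathrm{Reg}^{\rm eq}(T)=\widetilde{\mathcal O}\Big(H^2K+d^2H^{10}\Lambda^2\,\frac TK\Big).$$
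*In particular, $O(dH^4\Lambda\sqrt T)$ probes give*
$$\mathrm{Reg}^{\rm abs}(T)+\mathrm{Reg}^{\rm ICV}(T)\le\mathrm{Reg}^{\rm eq}(T)=\widetilde{\mathcal O}\big(dH^6\Lambda\sqrt T\big).$$

Algorithm 1 attains this bound when $\zeta\le1/(8\Lambda)$. Otherwise $K=O(\beta\Lambda^2)$, and the bound follows from $\mathrm{Reg}^{\rm eq}\le3H^2T$ for any sincere leader.

The sizes of $\mathcal S,\mathcal A,\mathcal B$ do not appear, and $1/\tau_-$ enters only logarithmically. Learning $(\eta,\tau)$ also avoids the term linear in $T$ that Anonymous (2026) incurs from fixed parameter estimates.

**Theorem 6.2** (Learning all responses). *Suppose $\zeta\le1/(8\Lambda)$. With probability at least $1-\delta$, some model survives the steering stage, and every survivor $M$ satisfies*
$$\sup_{\pi\in\Pi}\mathcal D(\pi,M,M^*)\le W,\qquad W=\widetilde{\mathcal O}\big(d^2H^8\Lambda^2/N\big).$$
*If $\eta\ge1$ and $\tau$ are known, then calibration and the condition on $\zeta$ can be dropped. In that case, for all $\pi$, playing $\mu_M^\pi$ costs the follower only $\widetilde{\mathcal O}(dH^4(1+\tau)/\sqrt N)$ in entropy-regularized value.*

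The last bound depends on rationality only through $\log\eta$.

### 6.2 Lower bounds

**Theorem 6.3** (Probes are necessary). *Let $H\ge3$, and let $\eta>0$ and $\tau\ge0$ be known. There is a class of dimension $H-1$, with five states and two actions per player, with the following property. If*
$$T\le\tfrac1{16}\exp\big(\min\{1,\varepsilon\}(H-2)/8\big),$$
*then every algorithm with at most $K$ probes has, on some model,*
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{H-2}4\Big(\frac T{8K+1}-1\Big).$$
*This remains true if we count only those $y$ with $\tau\|\log(y/\mu)\|_\infty>1/32$ for all $\mu\in\mathcal Y_{\rm QR}$.*

Taking $K=0$ covers PROM and every other sincere algorithm. By the last sentence, it also covers every algorithm when $\tau=0$, that is, when the follower ignores advice.

**Theorem 6.4** (Dimension and rationality). *Let $H=1$, let $\eta,\tau$ be known, and let $T\ge d^2\max\{2,\eta\}^2/\varepsilon^2$. There is a class of dimension $d$ on which every algorithm has worst-case*
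$$\mathbb E\,\mathrm{Reg}^{\rm eq}(T)\ge d(1+\tau\eta)\sqrt T/12 .$$
*For $d=1$, the same bound holds for $\mathrm{Reg}^{\rm abs}+\mathrm{Reg}^{\rm ICV}$ on a suitable class.*

Call $(\kappa,\gamma)\in[0,1]^2$ *achievable* if, on every linear class and for every $T$, some algorithm uses at most $QT^\kappa$ probes and has $\mathbb E\,\mathrm{Reg}^{\rm eq}\le QT^\gamma$. Here $Q$ is a fixed polynomial in $d,H,\Lambda$ and the logarithms hidden by $\widetilde{\mathcal O}$.

**Corollary 6.5** (The trade-off). *The pair $(\kappa,\gamma)$ is achievable if and only if $\gamma\ge\max\{1-\kappa,1/2\}$. The same holds with $\mathrm{Reg}^{\rm abs}+\mathrm{Reg}^{\rm ICV}$ in place of $\mathrm{Reg}^{\rm eq}$.*

*Proof.* For sufficiency, apply Theorem 6.1 with $K\asymp T^{\min\{\kappa,1/2\}}$ and $\delta=1/T$. Theorem 6.4 forces $\gamma\ge1/2$. Finally, apply Theorem 6.3 with $\eta=\tau=1$ and $H=2+\lceil16\log(16T)\rceil$. Then $Q$ is polylogarithmic in $T$, which forces $\gamma\ge1-\kappa$. ∎

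## 7 Conclusion

Recommendations leave the equilibrium unchanged but reduce the cost of learning it from exponential to polynomial. For $\sqrt T$ regret with polynomial constants, about $\sqrt T$ insincere recommendations are necessary and sufficient.

The result has several limits. It is statistical, and we do not claim that Algorithm 1 runs in polynomial time. The power of $H$ is not optimized, and for $\tau\ll1$ a gap remains between the factors $\Lambda$ and $1+\tau\eta$. We also assume that the follower continues to respond by (1) during probes. A follower who loses trust, or who misleads the leader across episodes, needs a different model.

## A Notations and Reductions

### A.1 Hellinger distance

Throughout, $C$ denotes a universal constant and $\mathrm{He}^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. We use $\mathrm{TV}^2\le\mathrm{He}^2\le\min\{2\mathrm{TV},\mathrm{KL}\}$ and four further facts.

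**(F1)** If $|\log(q'/q)|\le B$, then $\mathbb E_q\log^2(q'/q)\le(2+B)^2\mathrm{He}^2$. This holds because $|\ell|\le(2+|\ell|)|e^{\ell/2}-1|$.

**(F2)** If $0\le X\le B$, then $\mathbb E_{q'}X\le2\mathbb E_qX+2B\,\mathrm{He}^2$. This holds because $q'\le2q+2(\sqrt{q'}-\sqrt q)^2$.

**(F3)** Let $\Psi(P,x)=\sum_{s'}x(s')^2/(P(s')+|x(s')|)$, with $0/0=0$. Then
$$\tfrac14\Psi(P,P'-P)\le\mathrm{He}^2(P,P')\le2\Psi(P,P'-P).$$
This holds because $(\sqrt P+\sqrt{P'})^2$ lies between $\frac12$ and $4$ times $P+|P'-P|$.

**(F4)** For two laws each given by $n$ successive conditionals, $\mathrm{He}^2$ is at most $n$ times the sum of the conditional $\mathrm{He}^2$ terms, averaged under the first law. To see this, replace the conditionals one at a time from last to first and apply the triangle inequality.

### A.2 Reduction to a finite class

Measure the distance between two models by the largest of $\sup|r-r'|$, $\sup|u-u'|$, $\sup\|P-P'\|_1$, $|\eta-\eta'|$ and $|\tau-\tau'|$. The class is a bounded subset of a normed space of dimension $d+2$. It therefore contains an $\epsilon_0$-net $\mathcal N$ of size at most $(1+2\operatorname{diam}/\epsilon_0)^{d+2}$.

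Call a quantity *polynomial* if it is polynomial in the arguments of the hidden logarithms. On every history and for every net, the recommendations satisfy $|\log y|\le Y$ for a polynomial $Y$. In calibration this holds because $|c|\le(\eta_+H+2)/\min\lambda$. Afterwards it follows from Lemma B.2, whose proof is deterministic.

Hence $|v_M|\le H(\eta_++Y)$. The map $f\mapsto\log\int e^f\,dm$ is 1-Lipschitz in the supremum norm. By backward induction in (2) and (3), both $\log\nu_M$ and $\log\mu_M$ are Lipschitz in $M$ with a polynomial constant, uniformly over the pairs $(\pi,y)$ in use. The same then holds for the law of an episode in TV, and for $\mathrm{Gap}$, $\mathrm{ICV}$, $\mathrm{Dist}$ and $\mathcal D$.

Choose $1/\epsilon_0$ to be a large enough polynomial. Replacing $M^*$ by its nearest net point then changes the law of the whole interaction by at most $\delta/2$ in TV. It changes each regret summand and $\mathcal D$ by at most $1/T$. So it suffices to treat $M^*\in\mathcal N$ with failure probability $\delta/2$.

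### A.3 The good event

Fix a channel with true conditional density $k_t^*$, and let $k_t$ be any conditional density chosen before episode $t$. Let $e_t$ be the expectation of $\mathrm{He}^2(k_t,k_t^*)$ given the past episodes. The conditional mean of $\sqrt{k_t/k_t^*}$ is $1-e_t/2$. Hence $\exp\big(\frac12\sum_t[\log(k_t/k^*_t)+e_t]\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\beta}$ all partial sums obey
$$\sum_te_t\le\sum_t\log(k_t^*/k_t)+2\beta.\tag{6}$$

Apply (6) to each model in each of the $3H$ channels, and to the $H+2$ posterior mixtures used by the algorithm. The total failure probability is at most $\delta/2$. From now on we work on the event that all these inequalities hold.

For a mixture whose prior contains $M^*$, the product of its predictions is at least $1/|\mathcal N|$ times the true likelihood. Therefore
$$\sum_te_t\le3\beta\qquad\text{for each such mixture.}\tag{7}$$

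## B Regret Analysis of Main Theorems

### B.1 Auxiliary lemmas

Assume $\zeta\le1/(8\Lambda)$. Let $\underline\lambda$ be the minimum of $\lambda$ over $\mathcal N_0$, and let $\underline\alpha,\bar\alpha$ be the extremes of $\alpha$ there. The lemmas below are proved in Appendix C.

**Lemma B.1** (Calibration). *We have $M^*\in\mathcal N_0$. All $M,M'\in\mathcal N_0$ satisfy $|\lambda_M-\lambda_{M'}|\le3\zeta\underline\lambda$, and $\bar\alpha\le2\underline\alpha$.*

In planning episodes set $p_t=y_t$. Every episode after calibration then has a target with $|\log p_t|\le\eta_+H$. Put
$$Z=\eta_+H+\log T,\qquad R=1+4\bar\alpha HZ,\qquad\text{so that}\quad R/\underline\alpha=\widetilde{\mathcal O}(H^2\Lambda).\tag{8}$$

**Lemma B.2** (Ranges). *After calibration, every $M\in\mathcal N_0$ satisfies*
$$|v_M|\le R,\qquad\underline\lambda\,|\log(y/p)|\le R,\qquad|\log(\nu_M/p)|\le3R .$$

Fix an episode with true response $\nu$, and write $\bar{\mathbb E}f=\frac1H\mathbb E^{\pi,\nu}\sum_hf_h$. For $f=(f_h(s,b))_h$ define
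$$(Vf)_h(s)=\mathbb E^{\pi,\nu}\Big[\sum_{k\ge h}f_k\,\Big|\,s_h=s\Big],\qquad Af=f+\partial_*Vf,\qquad\|f\|^2=\bar{\mathbb E}(Af)^2 .$$
Both operators are linear, and $V\partial_*v=-v$. The value $(Af)_h$ is the increment of the Doob martingale of $\sum_kf_k$ when $b_h$ is revealed. By orthogonality of these increments,
$$\|f+\partial_*v\|=\|f\|,\qquad\|f\|^2\le H\,\bar{\mathbb E}f^2.\tag{9}$$

Represent each model by its error
$$x_M=(\varepsilon_Mr_M-\varepsilon_*r_*,\ \lambda_M-\lambda_*,\ P_M-P_*,\ u_M-u_*).$$
These errors span a space of dimension at most $2d+2$. For $x=(x^r,x^\lambda,x^P,x^u)$ in that space, let
$$F_t(x)=(x^r)^{\pi_t}+x^\lambda\log p_t,\qquad G_t(x)=\frac{\|F_t(x)\|^2}{HR^2}+\bar{\mathbb E}\big[\Psi(P_*,x^P)+(x^u)^2\big].$$
For $M\in\mathcal N_0$ we have $|F_t(x_M)|\le2\bar\alpha\eta_+H\le R/(2H)$. It follows that
$$|VF_t(x_M)|\le R/2,\qquad|AF_t(x_M)|\le R,\qquad G_t(x_M)\le4.\tag{10}$$

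**Lemma B.3** (Cumulative error). *The true model is never discarded. Within either of the last two stages, every sequence $M_t\in\mathcal C_t$ satisfies $\sum_tG_t(x_{M_t})=\widetilde{\mathcal O}(d^2)$.*

**Lemma B.4** (Steering exposes disagreement). *In a steering episode, let $\mathcal D_t=\mathcal D(\pi_t,M_t,M'_t)$ and $\Gamma_t=\bar{\mathbb E}\,\mathrm{He}^2(\nu,p_t)$. Then*
$$\max\{\mathcal D_t,\mathcal D_t^2/2\}\le CH^4(R/\underline\alpha)^2\big[G_t(x_{M_t})+G_t(x_{M'_t})+\Gamma_t\big].$$

**Lemma B.5** (Sincere episodes). *In a planning episode with $\mathcal D(\pi_t,M_t,M^*)\le W$,*
$$\mathrm{ICV}_t+\mathrm{Dist}_t\le CH^{3/2}(R/\underline\alpha)\sqrt{G_t(x_{M_t})}+2HW .$$

Pinsker's inequality would give a term $\sqrt W$ in the last lemma. Obtaining $W$ is what makes $\sqrt T$ probes enough.

### B.2 Proof of Theorem 6.2

By Lemma 5.1, each posterior predictive density is within $\mathrm{He}^2\le4/T$ of its target. Combining this with (7) gives $\sum_t\Gamma_t\le6\beta+8$ over the steering stage.

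Sum Lemma B.4 over that stage, and apply Lemma B.3 and (8). Some steering episode then has
$$\max\{\mathcal D_t,\mathcal D_t^2/2\}\le W_0=\widetilde{\mathcal O}(d^2H^8\Lambda^2/N).$$
Every final survivor $M$ belonged to $\mathcal C_t$ in that episode, and so did $M^*$. The selection rule therefore gives, for every $\pi$,
$$\mathcal D(\pi,M,M^*)\le\min\{W_0,\sqrt{2W_0}\}+1/T .$$

If $\eta$ and $\tau$ are known, the same proof applies with $\mathcal N_0=\mathcal N$ and $\zeta=0$. By (3), the follower's loss equals $\mathrm{KL}_*(\mu_M^\pi\|\mu_*^\pi)/\eta$. The second claim follows from $\Lambda\le\eta(2+\tau)$. ∎

### B.3 Proof of Theorem 6.1

The first two stages contribute at most $3H^2K$.

In a planning episode, optimism gives $J^*\le J_{M_t}(\pi_t,y_t)+1/T$. The leader's value functions for $(\pi_t,y_t)$ in model $M_t$ lie in $[0,H]$. Telescoping them along the true trajectory and using (F3),
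$$J_{M_t}(\pi_t,y_t)-J(\pi_t,\nu)\le H\,\mathrm{ICV}_t+H\,\bar{\mathbb E}\big[|u_{M_t}-u_*|+H\,\mathrm{TV}(P_{M_t},P_*)\big]\le H\,\mathrm{ICV}_t+CH^2\sqrt{G_t(x_{M_t})}.$$
Consequently
$$\mathrm{Gap}_t\le H(\mathrm{ICV}_t+\mathrm{Dist}_t)+CH^2\sqrt{G_t(x_{M_t})}+1/T .$$

By Theorem 6.2, Lemma B.5 and Cauchy–Schwarz, the planning stage contributes at most
$$CH^{5/2}(R/\underline\alpha)\Big(T\sum_tG_t(x_{M_t})\Big)^{1/2}+4H^2WT+1 .$$
By Lemma B.3 and (8), this is $\widetilde{\mathcal O}(dH^{9/2}\Lambda\sqrt T+d^2H^{10}\Lambda^2T/K)$. The first term is absorbed, because
$$H^2K+d^2H^{10}\Lambda^2T/K\ge2dH^6\Lambda\sqrt T .$$

For the second claim, take $K=3\lceil dH^4\Lambda\sqrt T\rceil$. If this exceeds $T$, the bound $3H^2T$ already suffices. ∎

## C Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma 5.1

Partition $\mathcal B$ into finitely many cells on which every $g_M$ oscillates by at most $\xi$. Ignore null cells, and assign them the value $\min z$ at the end. For $z$ constant on cells, consider
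$$\Phi(z)=\sum_M\frac{\omega_M}{\lambda_M}\log\mathbb E_pe^{\lambda_Mz+g_M}-\mathbb E_pz .$$
This function is unchanged by adding a constant to $z$. It is at least $\max z-\mathbb E_pz$ minus a constant, so it tends to infinity with $\operatorname{osc}z$ and has a minimizer.

At the minimizer, stationarity says that $\bar\nu=\sum_M\omega_M\nu_M$ and $p$ give each cell the same mass. The ratio $\bar\nu/p$ varies by a factor of at most $e^\xi$ within a cell. Hence $\bar\nu\ge e^{-\xi}p$.

Suppose that $z$ on one cell exceeded $z$ on another by more than $R/\underline\lambda$. Then every ratio $\nu_M/p$ would be strictly larger throughout the first cell than on the second. This is impossible, because $\bar\nu/p$ averages to $1$ on both. Hence $\operatorname{osc}z\le R/\underline\lambda$.

Finally, let $z_0$ be the largest value with $p(z\ge z_0)\ge\xi$, and replace $z$ by $\min\{z,z_0\}$. This gives $y\le p/\xi$ and does not increase the oscillation. No normalizing constant increases, so $\bar\nu\ge e^{-\xi}p$ still holds on the set where $z$ was not lowered. That set has $p$-mass at least $1-\xi$. Thus $\mathrm{TV}(\bar\nu,p)\le1-e^{-\xi}(1-\xi)\le2\xi$. ∎

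### C.2 Proof of Lemma B.1

By (7), in each calibration run
$$\sum_t\big(\sigma(\lambda_*c_t+k_*)-\sigma(\pm1)\big)^2\le3\beta .$$
So more than half of the deviations are at most $\sqrt{7\beta/N}$ in absolute value. By monotonicity, the median $c^\pm$ obeys the same bound. Since $\sigma'\ge1/10$ on $[-2,2]$, we obtain $|\lambda_*c^\pm+k_*\mp1|\le\zeta$. Subtracting the two inequalities gives $M^*\in\mathcal N_0$.

Within $\mathcal N_0$, the ratio of any two values of $\lambda$ is at most $(1+\zeta)/(1-\zeta)\le1+3\zeta$. Hence $\bar\alpha-\underline\alpha\le3\zeta\le1/\Lambda\le\underline\alpha$. ∎

### C.3 Proof of Lemma B.2

We have $y\le Tp$, so $\log y\le Z$. From any step, obeying $y$ earns the follower at least $-HZ/\eta_M$ in (1), and no policy earns more than the number of remaining steps. So both $v_{M,h}$ and $\varepsilon_Mr^\pi_{M,h}+P^\pi_{M,h}v_{M,h+1}$ lie in $[-\bar\alpha HZ,\ \bar\alpha\eta_+H]$.

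By (4), $\operatorname{osc}g_M\le\bar\alpha(HZ+3\eta_+H)\le R$. Lemma 5.1 then gives $\operatorname{osc}z\le R/\underline\lambda$ in steering episodes, while $z=0$ in planning episodes.

The log-ratio of two densities is bounded in absolute value by its oscillation. Applying this to $y/p$ and to $\nu_M/p$, with $\lambda_M\le2\underline\lambda$, proves the remaining claims. ∎

### C.4 Proof of Lemma B.3

By (6), no model's log-likelihood exceeds that of $M^*$ by more than $2\beta$. So $M^*$ is never discarded. Define
$$\mathcal E_j(M)=\bar{\mathbb E}\big[\mathrm{He}^2(\nu_M,\nu)+\mathrm{He}^2(P_M,P_*)+\mathrm{He}^2(\mathrm{Ber}\,u_M,\mathrm{Ber}\,u_*)\big]$$
in episode $j$. For $M\in\mathcal C_t$, inequality (6) bounds the sum in each channel by $4\beta$. Hence $\sum_{j<t}\mathcal E_j(M)\le12\beta$, where the sum starts after calibration.

Subtracting two instances of (2) gives
$$\log\frac{\nu_M}{\nu}=F_j(x_M)+(\lambda_M-\lambda_*)\log\frac yp+(P_M-P_*)^\pi v_M+\partial_*(v_M-v_*).\tag{11}$$
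By Lemmas B.1 and B.2:

- the left side is at most $6R$ in absolute value;
- the second term on the right is at most $3\zeta R$ in absolute value, and it vanishes in planning episodes;
- the third term has mean square at most $R^2\,\bar{\mathbb E}\|P_M-P_*\|_1^2$.

Now (9), (F1) and (F3) give
$$G_j(x_M)\le C\big(\mathcal E_j(M)+\zeta^2\,\mathbf 1\{j\text{ is a steering episode}\}\big).$$
Since $N\zeta^2\le900\beta$, every $M\in\mathcal C_t$ has $\sum_{j<t}G_j(x_M)\le C\beta$.

Each $G_j$ is convex and even, vanishes at $0$, and satisfies $G_j(cx)\ge c^2G_j(x)$ for $c\in[0,1]$. These properties are inherited from $t^2$ and $t^2/(P+|t|)$. Together with (10), Lemma E.1 completes the proof. ∎

### C.5 Proof of Lemma B.4

We drop the index $t$. Let $\mathbb E'_q$ denote expectation under $(\pi,q,P_{M'})$, and set
$$\Delta f=(\mathbb E'_\mu-\mathbb E'_{\mu'})\sum_hf_h .$$
The functional $\Delta$ vanishes on every term $\partial_{M'}v$.

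**Step 1: a linear bound on the disagreement.** By the averaging property of (5),
$$\Delta f=2(\mathbb E'_\mu-\mathbb E'_p)\sum_hf_h=2(\mathbb E'_p-\mathbb E'_{\mu'})\sum_hf_h .$$
Hence $\Delta\log(\mu/p)$ and $\Delta\log(p/\mu')$ are each twice a symmetrized KL divergence. Both are nonnegative, and their sum is $\mathcal D$. Therefore
$$\underline\alpha\,\mathcal D\le\Delta f,\qquad f=\alpha_M\log(\mu/p)+\alpha_{M'}\log(p/\mu').$$

**Step 2: removing the potentials.** Let $F=F_t(x_M-x_{M'})$. By (3),
$$f=F+\alpha_M\partial_Mw_M-\alpha_{M'}\partial_{M'}w_{M'} .$$
Substituting $F=AF-\partial_*VF$ shows that $\Delta f=\Delta g$, where
$$g=AF+(P_{M'}-P_*)^\pi VF+\alpha_M(P_M-P_{M'})^\pi w_M .$$
Write $S=G_t(x_M)+G_t(x_{M'})$. By (10), (F3) and $\alpha_Mw_M\le R$,
$$|g|\le6R,\qquad\bar{\mathbb E}g^2\le CHR^2S .$$

**Step 3: Cauchy–Schwarz.** The laws of $(s_h,b_h)$ under $\mathbb E'_\mu$ and $\mathbb E'_{\mu'}$ have $\mathrm{He}^2\le\min\{\mathcal D,2\}$, and their average is the law under $\mathbb E'_p$. Factor their difference as a difference of square roots times a sum of square roots. With $X=\frac1H\sum_hg_h^2$, this yields
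$$\underline\alpha\,\mathcal D\le\Delta g\le2H\sqrt{\min\{\mathcal D,2\}\cdot\mathbb E'_pX}.\tag{12}$$

**Step 4: passing to the real episode.** By (F3) and (F4), the trajectory laws of $(\pi,\nu,P_*)$ and $(\pi,p,P_{M'})$ have $\mathrm{He}^2\le2H^2(\Gamma_t+2S)$. Then (F2) gives
$$\mathbb E'_pX\le CH^2R^2(S+\Gamma_t).$$
Substituting this into (12) and squaring proves the lemma. ∎

### C.6 Proof of Lemma B.5

All unmarked parameters and divergences refer to $M^*$. Write $\mu=\mu_*^{\pi_t}$ and $y=y_t$.

**Second-order terms.** By (2) and (3),
$$\log\nu=\alpha\log\mu+\lambda\log y+\partial_*(v_*-\alpha w_*).\tag{13}$$
So $\alpha\mathrm{KL}(q\|\mu)+\lambda\mathrm{KL}(q\|y)$ equals $\mathrm{KL}(q\|\nu)$ plus a constant, and it is minimized at $q=\nu$. Comparing with $q=y$ and with $q=\mu$ gives
$$\mathrm{KL}(\nu\|\mu)\le\mathrm{KL}(y\|\mu)\le W,\qquad\mathrm{KL}(\nu\|y)\le\mathrm{KL}(\mu\|y)\le W .$$

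**A bound on total variation.** For any policy $q$, let $g=\log(q/\nu)$. The function $-Vg$ is the KL divergence over the remaining steps. It is nonnegative, and its mean at any step is at most $\mathrm{KL}(\nu\|q)$. Hence
$$-g_h=-(Ag)_h+P^\pi_h(Vg)_{h+1}-(Vg)_h\le|(Ag)_h|-(Vg)_h .$$
At each state, $\mathrm{TV}(q_h,\nu_h)=\mathbb E_{\nu_h}(1-e^{g_h})_+\le\mathbb E_{\nu_h}(-g_h)_+$. Summing over $h$ gives
$$\mathbb E^{\pi,\nu}\sum_h\mathrm{TV}(q_h,\nu_h)\le H\,\|\log(q/\nu)\|+H\,\mathrm{KL}(\nu\|q).\tag{14}$$

**First-order terms.** Proposition 4.1 gives $\nu_{M_t}=y=p$. So (11) and (9) yield
$$\|\log(y/\nu)\|^2\le CHR^2G_t(x_{M_t}).$$
By (13) and (9), $\|\log(\mu/\nu)\|=(\lambda/\alpha)\|\log(y/\nu)\|$. Apply (14) with $q=y$ and with $q=\mu$, add the results, and use $1+\lambda/\alpha=1/\alpha$. ∎

## D Proofs of Lower Bounds

### D.1 Proof of Theorem 6.3

**The class.** Let $L=H-2$ and $\mathcal A=\mathcal B=\{0,1\}$, and allow all commitments. The parameters are $\rho\in[0,1]$ and $\theta\in[0,1]^L$.

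At step 1 the state moves to a *gate* with probability $\rho$, and otherwise to an absorbing idle state. At the gate, the follower's action selects one of two absorbing states, *in* or *out*. In the $i$-th of the last $L$ steps:

- *out* pays the follower $1$ and the leader $0$;
- *in* pays the follower $1-|a-\theta_i|$ and the leader $1$.

All other rewards vanish. The game is affine in $(\rho,\theta)$.

**Responses.** Let $\operatorname{dist}(\pi,\theta)=\sum_i\mathbb E|a_i-\theta_i|$, where $a_i$ is drawn from $\pi$ at state *in*. The follower's action matters only at the gate. So every quantal response is uniform elsewhere and has log-odds of entry $-\eta\operatorname{dist}\le0$.

By (2), the response to a sincere recommendation has log-odds of entry at most $-\varepsilon\operatorname{dist}(\pi,\theta)$. A perturbation with $\tau\|\log(y/\mu)\|_\infty\le1/32$ changes $\lambda\log y$ by at most $\varepsilon/32$ per step. It therefore raises the log-odds by at most $2\varepsilon(L+1)/32\le\varepsilon L/8$.

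Take $\rho=1/(8K+1)$ and draw $\theta$ uniformly from $\{0,1\}^L$. Then $J^*=\rho L/2$. For fixed $\pi$, Hoeffding's inequality gives $\mathbb P(\operatorname{dist}\le L/4)\le e^{-L/8}$. So for any fixed uncounted pair $(\pi,y)$, the entry probability at the gate, averaged over $\theta$, is at most $e^{-L/8}+e^{-\varepsilon L/8}$.

**Coupling.** Consider a null interaction in which the follower always chooses *out* at the gate. Its law does not depend on $\theta$, because the response elsewhere is proportional to $y^\lambda$. At each visit to the gate, toss an independent coin with the true entry probability. This couples the null interaction with the real one until the first entry. Hence
$$\mathbb P(\text{some entry})\le\rho K+\rho T\big(e^{-L/8}+e^{-\varepsilon L/8}\big)\le\tfrac14 .$$

After the first entry, each episode has an entry with probability at most $\rho$. The expected number of entries is thus at most $(1+\rho T)/4$. The expected regret, averaged over $\theta$, is at least
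$$L\big(\rho T/2-(1+\rho T)/4\big)=L(\rho T-1)/4 .$$
Some $\theta$ attains this average. ∎

### D.2 Proof of Theorem 6.4

We use Assouad's method. Let $\mathcal A=\{\pm1\}^d$, $\mathcal B=\{0,1\}$ and $u=b$. Let $s=1/(\varepsilon\sqrt T)$, and for $x\in\{\pm1\}^d$ set
$$r(a,0)=\tfrac12,\qquad r(a,1)=\tfrac12+s\langle a,x\rangle .$$
The condition on $T$ gives $sd\le1/2$ and $\eta sd\le1$. Let $\bar a_t$ be the mean of $\pi_t$. Since $\sigma'\ge1/6$ on $[-1,1]$,
$$\mathrm{Gap}_t=\sigma(\eta sd)-\sigma(\eta s\langle\bar a_t,x\rangle)\ge\frac{\eta s}6\sum_i(1-\bar a_{t,i}x_i).$$

Whatever the recommendation, flipping $x_i$ changes the response log-odds by at most $2\varepsilon s$. The KL divergence between the two interactions is then at most $T(2\varepsilon s)^2/8=1/2$, so their TV distance is at most $1/2$. Averaged over $x$, this gives $\mathbb E(1-\bar a_{t,i}x_i)\ge1/2$. The expected total gap is at least
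$$T\eta sd/12=d(1+\tau\eta)\sqrt T/12 .$$

For the second claim, take $d=1$ and keep only the action $a=1$. Then $|\mathrm{SubOpt}_t|+\mathrm{ICV}_t$ is at least the distance from $J^*=\sigma(\eta sx)$ to the recommended probability of $b=1$. The two values of $J^*$ differ by at least $\eta s/3$, and the two interactions have TV distance at most $1/2$. So the expected distance, averaged over $x$, is at least $\eta s/12$ in each episode. ∎

## E Other Auxiliary Propositions

**Lemma E.1** (Counting for convex errors). *Let $X$ be a finite subset of a vector space of dimension $D$, and let $B>0$. Let $G_1,\dots,G_n$ be real-valued convex even functions such that $G_k(0)=0$, $G_k\le B$ on $X$, and $G_k(cx)\ge c^2G_k(x)$ for $c\in[0,1]$. Suppose $x_k\in X$ and $\sum_{j<k}G_j(x_k)\le\beta'$ for all $k$, where $\beta'\ge B$. Then*
$$\sum_kG_k(x_k)\le CD\beta'\log^2(2Dn).$$

*Proof.* We may assume that $X$ spans the space. Choose a basis from $X$ with maximal absolute determinant. By Cramer's rule, every element of $X$ then has coordinates in $[-1,1]$.

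Fix $\epsilon\in[B/n,B]$ and let $I=\{k:G_k(x_k)>\epsilon\}$. Let $N_k$ be the gauge of $\{G_k\le\epsilon\}$, which is a seminorm. Convexity gives $N_k\le B/\epsilon\le n$ on $X$.

If $0<N_k(x)\le1$, then $G_k(x/N_k(x))=\epsilon$ by continuity. The scaling property therefore gives
$$G_k(x)\le\epsilon\ \Longrightarrow\ N_k(x)^2\le G_k(x)/\epsilon.\tag{15}$$
For $k\in I$, the Hahn–Banach theorem provides a linear functional $\ell_k$ with $|\ell_k|\le N_k$ and $\ell_k(x_k)\ge1$. In our coordinates, $\|\ell_k\|_2^2\le Dn^2$.

Distribute the indices of $I$, in increasing order, among $\lfloor\beta'/\epsilon\rfloor+1$ buckets. Place $k$ in a bucket whose current members $j$ satisfy $\sum_jG_j(x_k)<\epsilon$. Such a bucket exists by hypothesis. By (15), those members satisfy $\sum_j\ell_j(x_k)^2\le1$.

Let $\Sigma=D^{-1}I_D+\sum_j\ell_j\ell_j^\top$, summed over that bucket. Then $x_k^\top\Sigma x_k\le2$, so $\ell_k^\top\Sigma^{-1}\ell_k\ge1/2$. Inserting $k$ therefore multiplies $\det\Sigma$ by at least $3/2$. The determinant starts at $D^{-D}$, and the trace never exceeds $1+Dn^3$. So each bucket has at most $D\log(1+Dn^3)/\log(3/2)$ members.

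It follows that $|I|\le C(\beta'/\epsilon)D\log(2Dn)$. Integrate this bound over $\epsilon\in[B/n,B]$, and add $B$ for the range $\epsilon<B/n$. ∎
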